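# Localized Fisher Contrastive Learning to Control Feature Suppression: Distribution-Free Bounds at Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher Contrastive Learning (FCL) was proposed to keep dominant factors from suppressing weaker ones. When its output covariance is prescribed, it can still discard a nearly invariant feature unless the embedding dimension $d$ is exponential in the mutual information $I$ between a source and its view. We study a localized Fisher criterion, which replaces total scatter by scatter among neighbors in a noisy embedding. Our main theorem concerns the population criterion over all square-integrable encoders and assumes no model for the data or the augmentation. At every second-order stationary point, every bounded feature has a nonlinear readout whose mean squared error is at most twice the feature's augmentation variance, plus a ridge parameter, plus $O(I/d)$. For noisy embeddings of bounded power, this dimension is optimal in the worst case up to a logarithmic factor. An oracle version replaces $I$ by the least information of any representation with a somewhat stronger guarantee. Stationary encoders are measurable with respect to the central $\sigma$-field. For the unit-weight, ridge-free criterion, they generate it whenever their covariance is singular. We also prove linear recovery under additional conditions, and a minibatch bound that requires exponentially large batches.

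## 1. Introduction

When diagnostic labels are scarce, an encoder is often pretrained on unlabeled images and then transferred to a small labeled cohort. Wu et al. (2026) use this design to diagnose acute promyelocytic leukemia from white blood cell images. The diagnostic feature is unknown during pretraining. A useful guarantee must therefore cover every feature that the augmentations leave nearly unchanged, including features that compete with stronger ones.

### 1.1 Feature Suppression

Contrastive objectives can lose such features. A few easily shared bits can prevent the learning of image content (Chen, Luo and Li, 2021), and loss minimizers can transfer poorly (Saunshi et al., 2022).

Existing positive results mainly take three forms.

- **Spectral guarantees.** These recover the leading eigenfunctions of the two-view operator (HaoChen et al., 2021; Luthra et al., 2026). The recovery theorem for FCL is of this kind. Wu et al. (2026) assume that the target lies in the selected eigenspace, and note that nonlinear functions of a strong factor can displace a weaker factor.
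- **Identifiability.** These results describe global optima under a specified latent model (Zimmermann et al., 2021; Klindt, LeCun and Balestriero, 2026; Mikulasch and Zenke, 2026).
- **Approximate sufficiency.** Lin and Mei (2025) bound the information lost by an empirical minimizer in terms of generalization and approximation errors. The latter depends on the encoder class. Li et al. (2026) control such errors through spectral decay.

These results leave open whether one objective can retain all stable features, for arbitrary data, in a small dimension and without global optimization.

### 1.2 Localized Fisher Contrastive Learning

Fisher's criterion rewards a feature for its total variance, even if the other coordinates already determine it. We reward only the variance that remains among views with similar embeddings. Let $U$ be a source, $X$ a view, and $Z=f(X)+\xi$ an embedding in $\mathbb R^d$ with standard Gaussian noise. Give the within-source scatter weight two, and let $\gamma\ge0$ be the ridge. We prove that every second-order stationary point of the population criterion, over unrestricted encoders, satisfies

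$$
\mathbb E\operatorname{Var}\{h(X)\mid Z\}\le 2\,\mathbb E\operatorname{Var}\{h(X)\mid U\}+\gamma+\frac{8I(X;U)}{d}
\qquad\text{for all } |h|\le1. \tag{1}
$$

The paper makes three contributions. The first is (1), together with an oracle version and lower bounds. The second is an analysis of stationary encoders as nonlinear sufficient dimension reductions in the sense of Lee, Li and Chiaromonte (2013), without completeness or a spectral gap. The third consists of conditions for uniqueness and linear readout, and bounds for finite batches and inexact optimization.

The criterion belongs to the known family of entropy-plus-alignment objectives (Barber and Agakov, 2003; Wang and Isola, 2020; Mikulasch and Zenke, 2026). Localized discriminant analysis goes back at least to Hastie and Tibshirani (1996). Our proofs use the calculus of Gaussian channels (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). Testing curvature in a little-used output direction is an idea from low-rank semidefinite programming (Journée et al., 2010; Mei et al., 2017). To our knowledge, the resulting guarantee against feature suppression is new.

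Section 2 fixes notation and shows where FCL fails. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement.

## 2. Preliminaries

### 2.1 The Two-View Model and the Fisher Trace

The source $U$ and the view $X$ take values in standard Borel spaces. A second view $X'$ is an independent copy of $X$ given $U$. An *encoder* is any $f\in L^2(P_X;\mathbb R^d)$. Put

$$
\Sigma_f=\operatorname{Cov}f(X),\qquad W_f=\mathbb E\operatorname{Cov}\{f(X)\mid U\},\qquad Th=\mathbb E\{h(X)\mid U\}.
$$

The population FCL score with ridge $\lambda>0$ is

$$
J_{\rm FCL}(f)=\operatorname{tr}\{(W_f/2+\lambda I_d)^{-1}(\Sigma_f-W_f/2)\}.
$$

The central $\sigma$-field $\mathcal G$ is generated by the variables $\mathbb E\{a(U)\mid X\}$ with $a$ bounded. Modulo null sets, it is the smallest sub-$\sigma$-field of $\sigma(X)$ given which $U$ and $X$ are independent. Information is measured in nats.

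### 2.2 Feature Suppression over All Targets

A *representation* is any random element $V$ defined jointly with $X$. For a vector-valued feature $h=h(X)$, write

$$
e(h\mid V)=\mathbb E\|h-\mathbb E(h\mid V)\|^2,
$$

and let $e(h,k\mid V)$ be the associated bilinear form. The augmentation variance of $h$ is $e(h\mid U)=\frac12\mathbb E\|h(X)-h(X')\|^2$.

**Definition 2.1 (Retention).** A representation $V$ is *$(\beta,\varepsilon)$-retentive* if

$$
e(h\mid V)\le\beta\,e(h\mid U)+\varepsilon
$$

for every measurable $h$ with values in the unit ball of any Euclidean space. The *retention information* is

$$
b(\beta,\varepsilon)=\inf\{I(X;V):V\text{ is }(\beta,\varepsilon)\text{-retentive}\}.
$$

Taking $V=U$ gives $b(1,0)\le I(X;U)$. When $\varepsilon=0$, the defining inequality extends to all square-integrable $h$ by scaling and density.

For the one-hot code of a label $y(X)$, the quantity $e(h\mid V)$ bounds the Bayes error, and $e(h\mid U)=\Pr\{y(X)\ne y(X')\}$. A retentive representation therefore supports every classification task that the augmentation rarely changes.

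The next example formalizes the shared-bit experiment of Chen, Luo and Li (2021) for FCL.

**Proposition 2.2 (Suppression by the Fisher trace).** *Let $A$ be uniform on $n$ values and $S_0$ an independent fair sign. Obtain $S$ by flipping $S_0$ with probability $\delta\in(0,1/2)$. Set $U=(A,S_0)$ and $X=(A,S)$, so that $I(X;U)\le\log(2n)$ and $e(S\mid U)\le4\delta$. If $d<n$, every maximizer of $J_{\rm FCL}$ with a prescribed covariance is independent of $S$.*

## 3. Localized Fisher Contrastive Learning

### 3.1 Formulation and Objective

Let $\xi\sim N(0,I_d)$ be independent of everything else. Put $Z_f=f(X)+\xi$ and $\mathsf I(f)=I(X;Z_f)$. The noise prevents an encoder from hiding information in low-order digits. Any error bound for $Z_f$ also holds for $f(X)$.

Throughout, $\beta\ge1$ and $\gamma\ge0$. Define

$$
Q(h)=\beta\operatorname{tr}W_h+\gamma\operatorname{tr}\Sigma_h,\qquad
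\mathcal J(f)=\mathsf I(f)-\tfrac12Q(f). \tag{2}
$$

The identity of Guo, Shamai and Verdú (2005) gives $2\mathsf I(f)=\int_0^1e(f\mid\sqrt s f+\xi)\,ds$. At $s=0$, the integrand is the total scatter $\operatorname{tr}\Sigma_f$. For $s>0$, it is the scatter within Gaussian neighborhoods in the embedding.

We call $f$ *stationary* if, for every bounded measurable $u$, the function $t\mapsto\mathcal J(f+tu)$ has zero first derivative and nonpositive second derivative at $t=0$. The word always includes this second-order condition. Every local maximizer is stationary.

By Lemma S1, the first-order condition says that, for every scalar $h\in L^2(P_X)$,

$$
\mathbb E\operatorname{Cov}(f,h\mid Z_f)=\beta\,\mathbb E\operatorname{Cov}(f,h\mid U)+\gamma\operatorname{Cov}(f,h). \tag{3}
$$

This is Fisher's generalized eigenvalue equation with the total covariance replaced by a local covariance.

**Proposition 3.1 (Existence).** *Suppose $I(X;U)<\infty$. If $\gamma>0$, or if $T$ has norm less than one on centered functions, then $\mathcal J$ attains its maximum in every dimension $d$.*

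### 3.2 Feature Retention at Stationary Encoders

Let $m_f$ be the smallest eigenvalue of $\beta W_f+\gamma\Sigma_f$, and let $\bar m_f\ge m_f$ be its mean eigenvalue.

**Theorem 3.2 (Retention of all features).** *For any law of $(U,X)$, every stationary encoder $f$ in dimension $d$ has the following properties.*

*(a) $Z_f$ is $(\beta,\gamma+2m_f)$-retentive.*

*(b) If $0<\kappa\le1$ and $b=b(\kappa\beta,0)<\infty$, then*

$$
(1-\kappa)\bar m_f+\kappa\bar m_f^2\le\frac{2b}{d},\qquad (1-\kappa)\,I(X;Z_f)\le b .
$$

*(c) If $\gamma>0$ and $\varepsilon_0>0$, then*

$$
\bar m_f\le\frac{8\{b(\beta/2,\varepsilon_0)+\log2\}}{d}+\frac{16\varepsilon_0}{\gamma}\log\Big(1+\frac1{4\varepsilon_0}\Big).
$$

*In particular, for $\beta>1$ and all $h$ with $\|h\|\le1$,*

$$
e(h\mid Z_f)\le\beta\,e(h\mid U)+\gamma+\frac{4\beta}{\beta-1}\,\frac{I(X;U)}{d}. \tag{4}
$$

*For $\beta=1$, the same holds with last term $\sqrt{8I(X;U)/d}$.*

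Part (a) bounds the suppression of all features by one eigenvalue of a scatter matrix, which involves no labels. Part (b) shows that this eigenvalue is small once $d$ is large relative to the retention information. It also shows that the embedding is nearly minimal, since it carries at most twice the information of any $(\beta/2,0)$-retentive representation. Part (c) allows the competing representation its own additive error.

If $U$ ranges over a fixed set of $n$ images, then $I(X;U)\le\log n$ for every augmentation scheme. With $n=10^6$ and $d=2048$, the last term of (1) is below $0.055$. In Proposition 2.2, dimension of order $\log n$ now suffices for any fixed accuracy, whereas FCL needs $d\ge n$.

Say that $f$ has *unit power* if $\operatorname{tr}\Sigma_f\le d$.

**Corollary 3.3 (The dimension needed for retention).** *Fix $\varepsilon\in(0,1)$.*

*(a) Put $\gamma=\varepsilon/3$, and let $\varepsilon_0>0$ satisfy $\varepsilon_0\log\{1+1/(4\varepsilon_0)\}\le\varepsilon^2/288$. If*

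$$
d\ge\varepsilon^{-1}\min\big[\,12\,b(\beta/2,0),\ 48\{b(\beta/2,\varepsilon_0)+\log2\}\,\big],
$$

*then every stationary $f$ has unit power and $Z_f$ is $(\beta,\varepsilon)$-retentive.*

*(b) Any unit-power encoder for which $Z_f$ is $(\beta,\varepsilon)$-retentive has $d\ge2b(\beta,\varepsilon)/\log2$.*

*(c) For $\varepsilon\le1/6$ and $I_0\ge3$, there is a law with $I(X;U)\le I_0$ under which every such encoder has*

$$
d\ge\frac{I_0}{4\varepsilon\log\{1+1/(2\varepsilon)\}}.
$$

Parts (a) and (b) hold for each law separately. Up to the stated changes in $(\beta,\varepsilon)$ and a factor of order $1/\varepsilon$, every stationary encoder matches the best embedding that could be designed with full knowledge of the law. For $\beta=2$, part (a) gives the sufficient dimension $12I(X;U)/\varepsilon$. Part (c) matches it up to a factor of order $\log(1/\varepsilon)$. The proofs are in Section S2.

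### 3.3 Recovery of the Central $\sigma$-Field

A sufficient reduction should omit source-irrelevant variation and retain everything that predicts the source. Stationarity controls both requirements.

**Theorem 3.4 (Unbiasedness and sufficiency).** *Let $f$ be stationary.*

*(a) $f(X)$ is $\mathcal G$-measurable.*

*(b) Let $\beta=1$. For every square-integrable outcome $Y$ that is independent of $X$ given $U$,*

$$
\mathbb E\big|\mathbb E(Y\mid X)-\mathbb E\{Y\mid f(X)\}\big|\le\sqrt{(\gamma+m_f)\operatorname{Var}Y},
\qquad m_f\le\sqrt{2I(X;U)/d}.
$$

*(c) If $\beta=1$, $\gamma=0$ and $\Sigma_f$ is singular, then $\sigma\{f(X)\}=\mathcal G$ modulo null sets.*

Wu et al. (2026) show that central projection does not lower the FCL score, provided the between-source signal is large enough. Part (a) needs no signal condition and applies to every stationary encoder. Part (c) shows that, for this criterion, dimensional collapse at a stationary point certifies minimal sufficiency. The proof is in Section S3.

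### 3.4 Signal Recovery with a Linear Readout

No linear version of (1) is possible in general, because Proposition 2.2 has $n-1$ orthogonal invariant features. We give two settings in which a linear readout does suffice.

Call an encoder $g$ *canonical* if $e(h\mid Z_g)\le Q(h)$ for all square-integrable $h$, with equality at $h=g$. Let $D$ be the largest dimension of a space of centered functions whose nonzero members satisfy $Q(h)<\operatorname{Var}h$. For compact $T$, this is the number of eigenvalues of $T^*T$ on centered functions that exceed $1-(1-\gamma)/\beta$.

**Theorem 3.5 (Uniqueness and exact recovery).**

*(a) A stationary encoder with singular covariance is canonical. If $d>D$, every stationary encoder has singular covariance.*

*(b) If $g$ is canonical, then $\mathcal J(f)\le\mathcal J(g)$ for every encoder $f$ of any dimension. Equality holds exactly when $f-\mathbb Ef=O(g-\mathbb Eg)$ for a linear isometry $O$ defined on the range of $\Sigma_g$.*

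*(c) Let $\beta=1$ and $\gamma=0$. If $U$ is a one-to-one function of $g(X)$ plus independent standard Gaussian noise, then $g$ is canonical. If $(U_j,X_j)$, $j\le q$, are independent pairs with canonical encoders $g_j$, then $(g_1,\dots,g_q)$ is canonical for the joint pair.*

Consider $q$ independent sign factors, extending the two-factor example of Wu et al. (2026). Each $S_j$ is a noisy copy of a fair sign $U_j$ with correlation $\rho_j\in(0,1)$, and $X$ is any one-to-one function of $(S_1,\dots,S_q)$. Choose $a_j>0$ so that $e(S_j\mid a_jS_j+\xi_j)=1-\rho_j^2$. Every centered function of $S_j$ is a multiple of $S_j$, so $a_jS_j$ is canonical for that factor.

Hence, for $\beta=1$, $\gamma=0$ and $d\ge q$, every global maximizer recovers all $q$ signs linearly, whatever their strengths. By comparison, if $\rho_q<\rho_1\cdots\rho_{q-1}$, all $2^{q-1}-1$ products of the stronger signs precede $S_q$ in the Fisher spectrum.

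**Corollary 3.6 (Linear classification in logarithmic dimension).** *Let $y(X)$ take $K$ values, and put $\alpha=\Pr\{y(X)\ne y(X')\}$. Suppose that, for some $\eta\in(0,1]$, we have $\eta\,e(h\mid y)\le e(h\mid U)$ for all square-integrable $h$. If $\beta\ge2/\eta$ and $f$ is stationary, then a multiclass linear discriminant rule applied to $f(X)$ has error at most*

$$
4\beta\alpha+4\gamma+\frac{32\log K}{\beta\eta}+\frac{32\log K}{d}.
$$

The assumption is a within-class Poincaré inequality. For small $\alpha$ and $\gamma=0$, tuning $\beta$ gives error $O\{\sqrt{\alpha\log K/\eta}+(\log K)/d\}$. The spectral guarantee of HaoChen et al. (2021) is linear in $\alpha$, but requires global optimization and a dimension of at least $K$. Section S4 proves the results of this subsection.

### 3.5 Finite Batches, Inexact Optimization and Computational Cost

For $N\ge2$ independent pairs of views, write $z_i=f(X_i)$ and $z_i'=f(X_i')$, and draw independent $\xi_i\sim N(0,I_d)$. The minibatch criterion is

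$$
\frac1N\sum_i\log\frac{e^{-\|\xi_i\|^2/2}}{N^{-1}\sum_je^{-\|z_i+\xi_i-z_j\|^2/2}}
-\frac{\beta}{4N}\sum_i\|z_i-z_i'\|^2-\frac{\gamma}{2(N-1)}\sum_i\|z_i-\bar z\|^2 .
$$

Let $\mathcal J_N(f)$ be its expectation. Let $\tilde h$ be the average of $h(X_2),\dots,h(X_N)$ with weights proportional to $e^{-\|z_1+\xi_1-z_j\|^2/2}$. This is a kernel predictor of $h(X_1)$ from $N-1$ labeled views.

**Proposition 3.7 (Finite batches).** *Let $f$ be stationary for $\mathcal J_N$, and put $b=b(\beta/2,0)$. For all $h$ with $\|h\|\le1$,*

$$
\mathbb E\|h(X_1)-\tilde h\|^2\le\beta\,e(h\mid U)+\gamma+\frac{8b}{d}+\frac{8(2b+\log2)}{\log N}.
$$

**Proposition 3.8 (Inexact optimization).** *Let $\beta=2$, let $f$ be bounded, and let $h$ be scalar with $|h|\le1$. Suppose that, at $t=0$, we have $|\frac d{dt}\mathcal J(f+tf)|\le\eta_1$ and $\frac{d^2}{dt^2}\mathcal J(f+thv)\le\eta_2$ for every unit vector $v$. Then*

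$$
e(h\mid Z_f)\le2e(h\mid U)+\gamma+\eta_2+\frac{8I(X;U)+2\eta_1}{d}.
$$

Proposition 3.8 uses only two kinds of perturbation. A linear projection head provides both whenever $h$ is a linear function of the backbone output.

One batch costs $O(N^2d)$ operations, the same order as SimCLR. Proposition 3.7 is informative only when $\log N$ is large relative to $b$. The saving over FCL is therefore in embedding dimension and does not extend to batch size. Section S5 proves both propositions.

## 4. Conclusions

Localizing Fisher's scatter gives a bound on the suppression of all bounded features at every second-order stationary point of the population criterion. The dimension required is governed by the least information needed to retain those features. The same criterion discards noncentral variation and, with unit weight and no ridge, recovers the central $\sigma$-field when its covariance is singular.

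The main theorem concerns unrestricted encoders and a criterion that differs from the original Fisher trace. Its readout is generally nonlinear and may need many labels. We have not analyzed the convergence of network training or generalization from a fixed image collection to new sources, and we report no experiments.

## Supplementary Material

### S1. Variations and Entropy Bounds

Write $Z=Z_f$, $\hat h(z)=\mathbb E(h\mid Z=z)$ and $C(z)=\operatorname{Cov}(f\mid Z=z)$. Let $p$ be the density of $Z$, let $\rho=-\nabla\log p$, and let $H$ denote differential entropy. Differentiating the Gaussian kernel gives

$$
\rho(z)=\mathbb E(\xi\mid Z=z)=z-\hat f(z),\qquad \nabla\hat f=C,\qquad \nabla\hat h(z)=\operatorname{Cov}(f,h\mid Z=z)
$$

for bounded scalar $h$. Since $C(Z)=\operatorname{Cov}(\xi\mid Z)$, both $\rho(Z)$ and $C(Z)$ have moments of all orders. Also,

$$
\mathbb E\|\rho(Z)\|^2=d-e(f\mid Z). \tag{S1}
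$$

The next lemma is a form of the Gaussian-channel derivative formulas. We prove it under the moment assumptions used here.

**Lemma S1.** *For bounded $u$, the map $t\mapsto\mathsf I(f+tu)$ is twice differentiable. At zero, its first derivative is $e(u,f\mid Z)$ and its second derivative is*

$$
\mathbb E\{u^\top(I_d-C)u\}-\mathbb E\big[\{\mathbb E(u^\top\xi\mid Z)\}^2\big]. \tag{S2}
$$

*For $u=hv$, with $h$ scalar and $\|v\|=1$, expression (S2) equals*

$$
\mathbb E\{(1-v^\top Cv)\operatorname{Var}(h\mid Z)\}-\mathbb E\{\operatorname{Cov}(h,v^\top f\mid Z)^2\}. \tag{S3}
$$

*Proof.* Put $\ell_t=\exp(tu^\top\xi-t^2\|u\|^2/2)$ and $L_t=\mathbb E(\ell_t\mid Z)$. The law of $(X,Z+tu)$ has density $\ell_t$ with respect to that of $(X,Z)$. Thus $Z+tu$ has density $pL_t$, and

$$
H(Z+tu)=-\mathbb E\log p(Z+tu)-\mathbb E(L_t\log L_t).
$$

By Taylor's formula and Fubini's theorem, the first term has second derivative $\mathbb E[\ell_t\,u^\top\{I_d-C(Z)\}u]$, which is continuous in $t$. Its first derivative at zero is

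$$
\mathbb E\{u^\top\rho(Z)\}=\mathbb E[u^\top\{f-\hat f(Z)\}]=e(u,f\mid Z).
$$

On bounded intervals of $t$, the variables $\ell_t$, $\ell_t^{-1}$, $\dot\ell_t$ and $\ddot\ell_t$ have envelopes with moments of all orders. By conditional Jensen, the same is true for $L_t$. We may therefore differentiate $\mathbb E(L_t\log L_t)$ twice under the expectation. Since $L_0=1$ and $\mathbb EL_t=1$, its first two derivatives at zero are $0$ and $\mathbb E\dot L_0^2$. This proves (S2).

For (S3), put $s=v^\top\rho$ and $c=\partial_v\hat h=\operatorname{Cov}(h,v^\top f\mid Z)$. Then $\mathbb E(h\,v^\top\xi\mid Z)=\hat hs-c$. Gaussian integration by parts gives $\mathbb E(sG)=\mathbb E(\partial_vG)$. With $G=s\hat h^2$, this reads

$$
\mathbb E(s^2\hat h^2)=\mathbb E\{(1-v^\top Cv)\hat h^2+2s\hat hc\}.
$$

Hence $\mathbb E(\hat hs-c)^2=\mathbb E\{(1-v^\top Cv)\hat h^2\}+\mathbb Ec^2$. Substitute this in (S2). ∎

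**Lemma S2.** *Let $f$ be any encoder.*

*(a) For every representation $V$,*

$$
-\frac d2\log\Big\{1-\frac{e(f\mid Z)}d\Big\}\le\mathsf I(f)\le I(X;V)+\frac d2\log\Big\{1+\frac{e(f\mid V)}d\Big\}.
$$

*In particular, $e(f\mid Z)\le2\mathsf I(f)\le2I(X;V)+e(f\mid V)$.*

*(b) Let $\Pi_R$ be the projection onto the centered ball of radius $R$, let $\pi=\Pr(\|f\|>R)$, and let $H_2$ be binary entropy. Then*

$$
\mathsf I(f)\le\mathsf I(\Pi_Rf)+H_2(\pi)+\frac{\pi d}2\log\Big(1+\frac{\mathbb E\|f\|^2}{\pi d}\Big),
$$

*where the last term is zero if $\pi=0$.*

*(c) $\mathsf I$ is continuous on $L^2(P_X;\mathbb R^d)$.*

*Proof.* (a) The entropy isoperimetric inequality (Stam, 1959; Dembo, Cover and Thomas, 1991) states that

$$
e^{2\{H(Z)-H(\xi)\}/d}\,\mathbb E\|\rho(Z)\|^2\ge d .
$$

Together with (S1), it gives the lower bound. For the upper bound, write

$$
I(X;Z)=I(V;Z)+H(Z\mid V)-H(\xi).
$$

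Data processing gives $I(V;Z)\le I(V;X)$. Now apply the Gaussian maximum-entropy bound to $Z-\mathbb E(f\mid V)$, whose second moment is $d+e(f\mid V)$.

(b) Let $E=\mathbf 1\{\|f\|>R\}$. Then

$$
\mathsf I(f)\le H_2(\pi)+(1-\pi)I(X;Z\mid E=0)+\pi I(X;Z\mid E=1).
$$

On $\{E=0\}$ we have $Z=\Pi_Rf+\xi$. Since $E$ is a function of $X$, the middle term is at most $I(X;\Pi_Rf+\xi\mid E)\le\mathsf I(\Pi_Rf)$. The maximum-entropy bound controls the last term.

(c) Fix $s\in(0,1)$ and put $a=(1-s)^{-1/2}$. With independent noises $\xi_1,\xi_2$, we can realize $Z_{f+u}$ as

$$
\sqrt{1-s}\,(af+\xi_1)+\sqrt s\,(u/\sqrt s+\xi_2).
$$

Information is subadditive over conditionally independent channels, so $\mathsf I(f+u)\le\mathsf I(af)+\mathbb E\|u\|^2/(2s)$. Moreover, $H(af+\xi)=H(f+\xi/a)+d\log a\le H(f+\xi)+d\log a$. Interchanging $f$ and $f+u$, we obtain

$$
|\mathsf I(f+u)-\mathsf I(f)|\le d\log a+\mathbb E\|u\|^2/(2s).
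$$

Let $u\to0$ and then $s\to0$. ∎

### S2. Proofs for Feature Retention

**Proof of Proposition 2.2.** Let $\Sigma$ be the prescribed covariance. Since $\Sigma-W_f/2\succeq0$,

$$
J_{\rm FCL}(f)\le(\operatorname{tr}\Sigma-\tfrac12\operatorname{tr}W_f)/\lambda .
$$

The centered functions of $A$ form a space of dimension $n-1\ge d$. Some function of $A$ therefore has covariance $\Sigma$ and score $\operatorname{tr}\Sigma/\lambda$. Every maximizer must then have $W_f=0$. Because $\delta>0$, this forces $f(a,1)=f(a,-1)$ for all $a$. ∎

**Proof of Proposition 3.1.** Write $\|\cdot\|_2$ for the $L^2$ norm. For centered $f$, we have $Q(f)\ge c\|f\|_2^2$ for some $c>0$, while $\mathsf I(f)\le\frac d2\log(1+\|f\|_2^2/d)$. A centered maximizing sequence $f_k$ is therefore bounded in $L^2$.

We first make a standard truncation. Pass to a subsequence along which $a(R)=\lim_k\mathbb E\min(\|f_k\|^2,R^2)$ exists for every integer $R$, and put $a=\sup_Ra(R)$. Choose $R_k\to\infty$ slowly enough that $g_k=\Pi_{R_k}f_k$ satisfies $\|g_k\|_2^2\to a$. Then

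$$
\limsup_k\|g_k-\Pi_Rg_k\|_2^2\le a-a(R). \tag{S4}
$$

Both terms of $Q$ are mean squared differences, and projection is 1-Lipschitz. Thus $Q(g_k)\le Q(f_k)$, and Lemma S2(b) shows that $g_k$ is still a maximizing sequence.

Since $I(X;U)<\infty$, the conditional laws of $X$ given $U$ have densities with respect to $P_X$. For fixed $R$, any weak-star convergent subsequence of $\Pi_Rg_k$ in $L^\infty$ is therefore mapped by $T$ to a bounded, almost surely convergent sequence. So $\{T\Pi_Rg_k\}_k$ is precompact in $L^2$, and by (S4) so is $\{Tg_k\}_k$. Along a further subsequence, $g_k\to f$ weakly and $Tg_k\to Tf$ strongly.

Finally,

$$
\mathcal J(g)=\{\mathsf I(g)-\tfrac12\|g\|_2^2\}-\tfrac{\beta+\gamma-1}2\|g\|_2^2+\tfrac\beta2\|Tg\|_2^2+\tfrac\gamma2\|\mathbb Eg\|^2 .
$$

The expression in braces is concave along bounded directions by (S2), and continuous by Lemma S2(c). It is therefore concave and weakly upper semicontinuous. The same holds for the second term, and the last two terms converge. Hence $\mathcal J(f)\ge\lim_k\mathcal J(g_k)$. ∎

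**Proof of Theorem 3.2.** By Lemma S1, the first-order condition is

$$
e(u,f\mid Z)=Q(u,f), \tag{S5}
$$

where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. Both sides are continuous in $u\in L^2$, so (S5) holds for all square-integrable $u$. This is (3). Taking $u=Bf$ for arbitrary matrices $B$ gives

$$
\mathbb EC(Z)=\beta W_f+\gamma\Sigma_f,\qquad e(f\mid Z)=Q(f)=d\bar m_f. \tag{S6}
$$

In particular, $\bar m_f\le1$ by (S1).

(a) Let $v$ be a unit eigenvector for $m_f$, so that $\mathbb E(v^\top Cv)=m_f$. For bounded scalar $h$, the second-order condition says that (S3) is at most $Q(h)$. Conditional Cauchy–Schwarz gives $\operatorname{Cov}(h,v^\top f\mid Z)^2\le v^\top Cv\operatorname{Var}(h\mid Z)$. Therefore

$$
e(h\mid Z)\le Q(h)+2\,\mathbb E\{v^\top Cv\,\operatorname{Var}(h\mid Z)\}. \tag{S7}
$$

For a vector $h$ with $\|h\|\le1$, sum (S7) over its coordinates. Since $\operatorname{tr}\operatorname{Cov}(h\mid Z)\le1$ and $\operatorname{tr}\Sigma_h\le1$, the sum gives $e(h\mid Z)\le\beta e(h\mid U)+\gamma+2m_f$.

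(b) Let $V$ be $(\kappa\beta,0)$-retentive. We apply its guarantee to the encoder itself. By (S6),

$$
e(f\mid V)\le\kappa\beta\,e(f\mid U)\le\kappa d\bar m_f .
$$

The two sides of Lemma S2(a) now give

$$
(1-\bar m_f)(1+\kappa\bar m_f)\ge e^{-2I(X;V)/d}\ge1-2I(X;V)/d .
$$

They also give $\mathsf I(f)\le I(X;V)+\kappa d\bar m_f/2\le I(X;V)+\kappa\mathsf I(f)$. Take the infimum over $V$ in both inequalities.

(c) We may assume $\mathbb Ef=0$ and $\bar m_f>0$. Let $V$ be $(\beta/2,\varepsilon_0)$-retentive, and set $R^2=d\bar m_f/(4\varepsilon_0)$. Projection does not increase augmentation variance. Applying retention to $\Pi_Rf/R$ therefore yields

$$
e(\Pi_Rf\mid V)\le\tfrac\beta2e(f\mid U)+\varepsilon_0R^2\le\tfrac34d\bar m_f .
$$

Thus $\mathsf I(\Pi_Rf)\le I(X;V)+\frac38d\bar m_f$.

By (S6), $\mathbb E\|f\|^2\le d\bar m_f/\gamma\le d/\gamma$. Markov's inequality gives $\pi=\Pr(\|f\|>R)\le4\varepsilon_0/\gamma$. The function $\pi\log\{1+1/(\gamma\pi)\}$ is increasing on $(0,\infty)$, so Lemma S2 gives

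$$
\tfrac12d\bar m_f\le\mathsf I(f)\le I(X;V)+\tfrac38d\bar m_f+\log2+\frac{2\varepsilon_0d}{\gamma}\log\Big(1+\frac1{4\varepsilon_0}\Big).
$$

Rearrange and take the infimum over $V$.

The final assertions follow from (a) and (b) with $\kappa=1/\beta$, because $b(1,0)\le I(X;U)$. ∎

**Proof of Corollary 3.3.** (a) Use Theorem 3.2(b) with $\kappa=1/2$, or Theorem 3.2(c), according to which term attains the minimum. Either gives $\bar m_f\le\varepsilon/3=\gamma$. Thus $\gamma+2m_f\le\varepsilon$ and $\operatorname{tr}\Sigma_f\le d\bar m_f/\gamma\le d$.

(b) Lemma S2(a) with constant $V$ gives $b(\beta,\varepsilon)\le\mathsf I(f)\le\frac d2\log2$.

(c) Put $\pi=2\varepsilon\le1/3$ and $n=\lfloor e^{(I_0-\log2)/\pi}\rfloor$. Let $U=X$ equal $0$ with probability $1-\pi$ and be uniform on $\{1,\dots,n\}$ otherwise. Then $I(X;U)\le\log2+\pi\log n\le I_0$.

Retention of the one-hot code of $X$ gives a decoder with error at most $\varepsilon$. Its error given $X\ne0$ is at most $1/2$. The covariance of $f$ given $X\ne0$ has trace at most $d/\pi$. Fano's inequality and the maximum-entropy bound imply

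$$
\tfrac12\log n-\log2\le I(X;Z\mid X\ne0)\le\tfrac d2\log(1+1/\pi).
$$

Consequently,

$$
d\log(1+1/\pi)\ge\frac{I_0-\log2}{\pi}-3\log2\ge\frac{I_0-2\log2}{\pi}\ge\frac{I_0}{2\pi}.\qquad∎
$$

### S3. Proof for the Central $\sigma$-Field

**Proof of Theorem 3.4.** (a) Put $r=f-\mathbb E(f\mid\mathcal G)$. The definition of $\mathcal G$ gives $\mathbb E(r\mid U)=0$. Hence $Q(r,f)=(\beta+\gamma)\mathbb E\|r\|^2$. Also, $e(r,f\mid Z)=\mathbb E\|r\|^2-\mathbb E\{r^\top\hat f(Z)\}$. By (S5),

$$
\mathbb E\{r^\top\hat f(Z)\}=-(\beta+\gamma-1)\,\mathbb E\|r\|^2\le0 .
$$

Let $\tilde X$ be an independent copy of $X$ given $\mathcal G$, and put $\Delta=f(X)-f(\tilde X)$. Use the same noise $\xi$ for both copies. Symmetry and $\nabla\hat f=C$ give

$$
2\,\mathbb E\{r^\top\hat f(Z)\}
=\mathbb E\big[\Delta^\top\{\hat f(f(X)+\xi)-\hat f(f(\tilde X)+\xi)\}\big]
=\mathbb E\int_0^1\Delta^\top C(f(\tilde X)+t\Delta+\xi)\,\Delta\,dt .
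$$

Every posterior law of $f(X)$ has the same support as its prior law. Almost surely, both $f(X)$ and $f(\tilde X)$ lie in that support. The integrand is therefore strictly positive whenever $\Delta\ne0$. It follows that $\Delta=0$ almost surely, and so $r=0$.

(b) Now put

$$
r=\mathbb E(Y\mid X)-\mathbb E\{Y\mid f(X)\},\qquad h=\operatorname{sgn}r-\mathbb E\{\operatorname{sgn}r\mid f(X)\}.
$$

Given $(f(X),\xi)$, the bounded feature $h$ has mean zero and second moment at most one. Therefore $\mathbb E(h\mid Z)=0$, $\operatorname{Cov}(h,f\mid Z)=0$ and $\mathbb E(h^2\mid Z)\le1$.

Take $v$ as in the proof of Theorem 3.2(a). With $\beta=1$, the second-order condition becomes

$$
\mathbb E\{(1-v^\top Cv)h^2\}\le(1+\gamma)\mathbb Eh^2-\mathbb E(Th)^2 .
$$

Thus $\mathbb E(Th)^2\le\gamma+m_f$. By conditional independence,

$$
\mathbb E|r|=\mathbb E(rh)=\mathbb E(Yh)=\mathbb E\{(Y-\mathbb EY)\,Th\}.
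$$

Cauchy–Schwarz proves the first inequality. The second is Theorem 3.2(b) with $\kappa=1$.

(c) Since $W_f\preceq\Sigma_f$, we have $m_f=0$. Part (b) with $Y=a(U)$ shows that every generator of $\mathcal G$ is a function of $f(X)$. Part (a) gives the reverse inclusion. ∎

### S4. Proofs for Linear Readout

We use the following result of Payaró and Palomar (2009). Let $F$ be a random vector with finite second moments. For positive $s_i$, put $Z_s=(\sqrt{s_i}F_i)_i+\xi$ and $\Gamma=\operatorname{Cov}(F\mid Z_s)$. Then

$$
\frac{\partial I(F;Z_s)}{\partial s_i}=\tfrac12\mathbb E\Gamma_{ii},\qquad
\frac{\partial^2I(F;Z_s)}{\partial s_i\partial s_j}=-\tfrac12\mathbb E\Gamma_{ij}^2. \tag{S8}
$$

**Proof of Theorem 3.5.** (a) If $\Sigma_f$ is singular, then $m_f=0$ and the last term of (S7) vanishes. By density, $e(h\mid Z_f)\le Q(h)$ for all square-integrable $h$. Equality at $h=f$ is (S6).

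If $\Sigma_f$ is nonsingular, then $Q(v^\top f)=e(v^\top f\mid Z)<\operatorname{Var}(v^\top f)$ for every $v\ne0$. The equality is (S6), and the strict inequality holds because linear regression on $v^\top Z$ already reduces the error. The centered coordinates of $f$ then show that $d\le D$.

(b) Let $Z_t$ be the noisy embedding of $(\sqrt{1-t}\,g,\sqrt t\,f)$, and put $\phi(t)=I(X;Z_t)$. By Lemma S2(c), $\phi$ is continuous on $[0,1]$. Apply (S8) to $F=(g,f)$, and let $\Omega$ be the diagonal matrix equal to $-1$ on the coordinates of $g$ and $+1$ on those of $f$. For $0<t<1$,

$$
\phi'(t)=\tfrac12\{e(f\mid Z_t)-e(g\mid Z_t)\},\qquad
\phi''(t)=-\tfrac12\mathbb E\|\Gamma^{1/2}\Omega\Gamma^{1/2}\|_{\rm F}^2\le0 .
$$

As $t\downarrow0$, the law of $(X,Z_t)$ converges to that of $(X,Z_0)$ in total variation, by Pinsker's inequality. Hence $e(h\mid Z_t)\to e(h\mid Z_g)$ for bounded $h$. This extends to square-integrable $h$, because $\sqrt{e(\cdot\mid V)}$ is 1-Lipschitz on $L^2$ for every $V$. Since $\phi$ is concave and $g$ is canonical,

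$$
\mathsf I(f)-\mathsf I(g)\le\phi'(0+)=\tfrac12\{e(f\mid Z_g)-e(g\mid Z_g)\}\le\tfrac12\{Q(f)-Q(g)\}.
$$

This proves $\mathcal J(f)\le\mathcal J(g)$.

If equality holds, then $\phi$ is affine, so $\Gamma^{1/2}\Omega\Gamma^{1/2}=0$ almost surely. The posterior and prior laws of $F$ are equivalent, so $\Gamma$ has the same range $L$ as $\operatorname{Cov}F$. Thus $\|a\|=\|a'\|$ for every $(a,a')\in L$. It follows that $L$ is the graph of a linear isometry, and $F-\mathbb EF\in L$ almost surely. Conversely, translations and isometries preserve $\mathcal J$.

(c) In the first case, $e(h\mid Z_g)=e(h\mid U)$ for every $h$.

For the second case, put $\mathcal K_Vh=\mathbb E\{\mathbb E(h\mid V)\mid X\}$, so that $e(h\mid V)=\|h\|_2^2-\langle h,\mathcal K_Vh\rangle$. Since $g_j$ is canonical, $\mathcal K_{Z_{g_j}}\succeq\mathcal K_{U_j}\succeq0$ on $L^2(P_{X_j})$. The joint operators are tensor products, which preserve this order. Equality at $h=(g_1,\dots,g_q)$ holds block by block, by independence. ∎

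**Proof of Corollary 3.6.** Put $\kappa=1/(\beta\eta)\le1/2$. The label is $(\kappa\beta,0)$-retentive and has information at most $\log K$. Theorem 3.2 therefore gives $d\bar m_f\le4\log K$. It also shows that the Bayes error for predicting $y$ from $Z$ is at most

$$
e_0=\beta\alpha+\gamma+8(\log K)/d .
$$

Let $\mu_k=\mathbb E(f\mid y=k)$ and $\tilde Z=\mu_y+\xi$. By data processing, the Kullback–Leibler divergence between the laws of $(y,Z)$ and $(y,\tilde Z)$ is at most

$$
\delta=\tfrac12e(f\mid y)\le\tfrac12\kappa d\bar m_f\le2\kappa\log K .
$$

For any two laws and any event $E$, the Hellinger bound gives $|\sqrt{P_1(E)}-\sqrt{P_2(E)}|\le\sqrt{\mathrm{KL}(P_1\|P_2)}$. The Bayes error from $\tilde Z$ is thus at most $(\sqrt{e_0}+\sqrt\delta)^2$. It is attained by the linear rule

$$
z\mapsto\arg\max_k\{\mu_k^\top z-\tfrac12\|\mu_k\|^2+\log\Pr(y=k)\},
$$

with ties resolved by the smallest index. A second use of the Hellinger bound shows that this rule has error at most $(\sqrt{e_0}+2\sqrt\delta)^2$ on $Z$.

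The decision cells are convex. If $f(x)$ lies outside the correct cell, so does at least one of $f(x)\pm\xi$. Removing the noise therefore at most doubles the error. The resulting bound is $4e_0+16\delta$, which proves the claim. ∎

### S5. Proofs for Finite Batches and Inexact Optimization

**Proof of Proposition 3.7.** Let $\mathcal B=(X_1,\dots,X_N)$, let $\iota$ be an independent uniform index, and set $X=X_\iota$ and $Z=f(X)+\xi$. The first term of $\mathcal J_N$ is

$$
\mathsf I_N(f)=I(\iota;Z\mid\mathcal B)=H(Z\mid\mathcal B)-H(\xi)\le\mathsf I(f).
$$

Apply Lemma S1 conditionally on $\mathcal B$. By (S1) and (S2), the two derivatives are bounded in absolute value by $\sqrt d\,\|u\|_\infty$ and $(d+1)\|u\|_\infty^2$, uniformly in $t$ and $\mathcal B$. We may therefore average them over batches.

The proofs of (S6) and (S7) now apply with conditioning on $(Z,\mathcal B)$. They give

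$$
e(f\mid Z,\mathcal B)=Q(f)=d\bar m_f,\qquad e(h\mid Z,\mathcal B)\le\beta e(h\mid U)+\gamma+2\bar m_f .
$$

Lemma S2(a), applied conditionally, gives $d\bar m_f\le2\mathsf I_N(f)$. Applied unconditionally with $(\beta/2,0)$-retentive representations, it gives $\mathsf I_N(f)\le b+d\bar m_f/4$. Hence $\mathsf I_N(f)\le2b$ and $\bar m_f\le4b/d$.

By symmetry, we may condition on $\iota=1$. Let $w_j$ be the posterior weight of index $j$. Then $\mathbb Ew_1$ is the probability that a posterior draw identifies $\iota$. Fano's inequality gives $\mathbb Ew_1\le(2b+\log2)/\log N$. Moreover,

$$
h(X_1)-\sum_jw_jh(X_j)=(1-w_1)\{h(X_1)-\tilde h\}.
$$

Since $(1-w_1)^2\ge1-2w_1$ and $\|h(X_1)-\tilde h\|\le2$, we obtain

$$
\mathbb E\|h(X_1)-\tilde h\|^2\le e(h\mid Z,\mathcal B)+8\,\mathbb Ew_1 .
$$

Combining these bounds proves the result. ∎

**Proof of Proposition 3.8.** By Lemma S1, the first hypothesis says that $|e(f\mid Z)-Q(f)|\le\eta_1$. Lemma S2(a) with $V=U$ gives

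$$
e(f\mid Z)\le2I(X;U)+\tfrac12Q(f)\le2I(X;U)+\tfrac12\{e(f\mid Z)+\eta_1\}.
$$

Thus $\operatorname{tr}\mathbb EC(Z)\le4I(X;U)+\eta_1$. Choose a unit vector $v$ with $\mathbb E(v^\top Cv)\le\{4I(X;U)+\eta_1\}/d$. The second hypothesis gives (S7) for this $v$, with $\eta_2$ added to the right side. The claim follows. ∎
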